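# Reordering Gives Every Systematic Resample Low Discrepancy: Upper and Lower Bounds for the Global Likelihood Sampler

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In each of $n$ batches, the Global Likelihood Sampler (GLS) weights a randomly shifted lattice by the target density and resamples $m$ points. With systematic resampling, the resampling error is known to be of order $1/(m\sqrt n)$ if the resampling map has uniformly bounded variation. This article studies what can be achieved by choosing the order in which the points are listed. We prove that every finite weighted set in $\mathbb R^d$ has an order, depending on the weights and on $m$, in which *every* systematic sample has Kolmogorov error at most $C_d(\log 2m)^{d+4}/m$. This follows from a dimension-free rearrangement theorem for vectors. For targets of bounded variation, GLS then attains the rate above up to logarithms, with no assumption on the map. Conversely, for such targets and $d\ge2$, the variation assumption fails for every order. On large lattices, every order that does not depend on $m$ has root mean square error at least $c\,m^{-1/2-1/(2d)}n^{-1/2}$ for some $m$. This exponent is sharp for equal weights.

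**KEYWORDS** Discrepancy; Lower bound; Quasi-Monte Carlo; Systematic resampling; Vector balancing

## 1. Introduction

Many sampling methods end by turning a weighted point set into an equally weighted one. Systematic resampling (Madow 1949) does this with one random number. The weights are laid end to end, and the points lying under an evenly spaced grid with a random start are selected. Once the sample size $m$ is fixed, the only choice left is the order of the list.

Yi, Liu, Liu, and Zhou (2023) use this rule to accelerate their Global Likelihood Sampler (GLS), following Vandewoestyne and Cools (2010). For $n$ batches drawn from shifted $M$-point lattices, their Theorem 2 bounds the Kolmogorov error by $O_p(\max\{\kappa(M),1/(m\sqrt n)\})$, where $\kappa(M)$ is the order of the lattice discrepancy. The theorem relies on their Assumption 6, which says that the list enters and leaves each anchored box a bounded number of times. This raises two questions: whether such lists exist, and whether the rate can be reached without them.

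On the line, sorting gives error $O(1/m)$. In higher dimensions, Gerber, Chopin, and Whiteley (2019) showed that systematic resampling can be inconsistent, and that sorting along a Hilbert curve restores consistency. For the related stratified rule, Li et al. (2022) obtained variance $O(m^{-1-2/d})$ for Lipschitz functions with the Hilbert order, and proved that no other ordering of the cube improves the exponent. Better balance is available from different selection mechanisms, such as the cube method (Deville and Tillé 2004) and the Gram–Schmidt walk (Bansal et al. 2019). If the $m$ points can be chosen freely, every measure has one approximation with Kolmogorov error $O((\log m)^{d-1/2}/m)$ (Aistleitner, Bilyk, and Nikolov 2018). For $d\ge3$, some measures force error $(\log m)^{d-1-o(1)}/m$ (Ullrich 2026).

We show that, in fixed dimension, the unmodified systematic rule comes within logarithmic factors of this benchmark. Given any weights and any $m$, one order makes all the possible systematic samples low-discrepancy sets at once. The guarantee holds for every start and every box, not merely in mean square. The underlying theorem depends on the test functions only through a Gaussian width, so it also applies to arbitrary set systems.

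We also show that the order must be adapted. For $d\ge2$ and targets of bounded variation, no order satisfies Assumption 6. An order that ignores $m$ loses a power of $m$ for some sample size, and an order that ignores the weights does so for some weights.

Section 2 describes the sampler and the order. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Ordered Global Likelihood Sampler

Suppose that $M$ items have lengths $p_1,\dots,p_M\ge0$. An order places them on consecutive intervals $I_k=[s_k,s_k+p_k)$, beginning at $0$. For a start $v\in[0,1)$, the systematic rule selects item $k$ exactly
$$N_k(v)=\#\big(I_k\cap(v+\mathbb Z)\big)$$
times. If $v$ is uniform, then $EN_k(v)=p_k$ in every order.

For points $\mathbf x_k\in\mathbb R^d$ with weights $q_k\ge0$ summing to one, take $p_k=mq_k$. Write $\tilde F$ for the cdf of the weighted set and $\hat F_v$ for the empirical cdf of the $m$ selected points. The *resampling map* is defined by $\varrho(x)=\mathbf x_k$ when $mx\in I_k$. For a given order it does not depend on $m$, and the sample is $\{\varrho((j+v)/m):0\le j<m\}$.

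Let $f$ be the target density on $\mathcal D=[0,1]^d$, with cdf $F$, and let $Y_M$ be an $M$-point design, such as a good lattice point set. Algorithm 1 is the systematic version of GLS with Step 2 added. That step needs no further evaluations of $f$.

**Algorithm 1** Ordered GLS. Repeat independently for $i=1,\dots,n$:

1. **Shift and weight.** Shift $Y_M$ modulo one by a uniform vector, and give the points weights proportional to $f$. Call the weighted cdf $\tilde F_i$.
2. **Order.** List the points according to an ordering rule.
3. **Resample.** Draw a uniform start and take the systematic sample of size $m$.

Let $F_{M,n,m}$ be the empirical cdf of the $nm$ points, and put
$$\mathcal R_{M,n,m}=\Big(E\sup_{\boldsymbol\theta\in\mathcal D}|F_{M,n,m}(\boldsymbol\theta)-F(\boldsymbol\theta)|^2\Big)^{1/2}.$$

The difficulty in Step 2 is that moving one item displaces every item it passes, by an arbitrary real amount. Our construction has three stages.

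- Items of nearly equal length are collected into blocks of sizes $1,2,4,\dots$. These sizes prevent the block lengths from all lying near one coarse lattice.
- The blocks are permuted so that their errors cancel.
- Each block is sorted by length and then rearranged by swapping sibling subtrees of a binary tree.

Each swap leaves a short *gap* of starts for which the same child is selected either way. Gaps have small total length, but a bound for every start requires that they never pile up. Lemma 3 in the Appendix supplies the disjointness property that makes this possible.

## 3. Theoretical Results

For a bounded set $\mathcal Y$ in a Euclidean space, let $w(\mathcal Y)=E\sup_{y\in\mathcal Y}|\langle G,y\rangle|$, where $G$ is a standard Gaussian vector. Put $L=\log_2(2M)$. The first result makes no assumption on the lengths or on the dimension.

**Theorem 1.** *Let $p_1,\dots,p_M\ge0$. Let the vectors $g_1,\dots,g_M$ and the nonempty set $\mathcal Y$ lie in the unit ball of a Euclidean space. There is an order such that*
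$$\sup_{v\in[0,1)}\ \sup_{y\in\mathcal Y}\Big|\sum_{k=1}^M\big(N_k(v)-p_k\big)\langle g_k,y\rangle\Big|\le CL^3\big(w(\mathcal Y)+L\big),$$
*where $C$ is an absolute constant.*

For a finite set, $w(\mathcal Y)\le C\sqrt{\log(2|\mathcal Y|)}$. Thus polynomially many linear statistics can be balanced to within $O(L^4)$ in all systematic samples together.

The hereditary discrepancy $\operatorname{herdisc}(\mathcal A)$ of a family $\mathcal A$ of sets of items is the least $\beta$ such that every subset of the items has a $\pm1$ coloring with imbalance at most $\beta$ on each member of $\mathcal A$.

**Corollary 1.** *For every nonempty family $\mathcal A$ and all lengths, some order satisfies*
$$\sup_v\max_{A\in\mathcal A}\Big|\sum_{k\in A}(N_k(v)-p_k)\Big|\le C\log^5(2M|\mathcal A|)\operatorname{herdisc}(\mathcal A).$$
*For some lengths, every way of rounding each $p_k$ up or down has error at least $\operatorname{herdisc}(\mathcal A)/2$.*

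Hence, in the worst case over the lengths, ordering alone matches the best rounding method up to logarithms. For boxes, the dependence on $M$ disappears.

**Theorem 2.** *For every finite weighted set in $\mathbb R^d$ and every $m\ge1$, there is an order such that*
$$\sup_{v\in[0,1)}\ \sup_{\boldsymbol\theta\in\mathbb R^d}|\hat F_v(\boldsymbol\theta)-\tilde F(\boldsymbol\theta)|\le C_d\frac{(\log 2m)^{d+4}}{m}.$$

To return to GLS we use two conditions, which correspond to Assumptions 1 and 2 of Yi et al. (2023). As there, $\kappa(M)=(\log M)^d/M$ for $d\ge2$ and $\kappa(M)=1/M$ for $d=1$.

**Assumption 1.** The Hardy–Krause variation of $fI_{[\mathbf 0,\boldsymbol\theta]}$ is at most $V$ for all $\boldsymbol\theta\in\mathcal D$.

**Assumption 2.** Every shift of $Y_M$ has star discrepancy at most $C_0\kappa(M)$, and $C_0V\kappa(M)\le1/2$.

Applying the Koksma–Hlawka inequality to the numerator and denominator of $\tilde F_i$ gives
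$$\sup_{\boldsymbol\theta}|\tilde F_i(\boldsymbol\theta)-F(\boldsymbol\theta)|\le4C_0V\kappa(M).\tag{1}$$

**Theorem 3.** *(1) If Assumptions 1 and 2 hold and Step 2 uses the order of Theorem 2, then for all $n$ and $m$,*
$$\mathcal R_{M,n,m}\le4C_0V\kappa(M)+C_d\frac{(\log2m)^{d+9/2}}{m\sqrt n}.$$
*(2) If $f$ is uniform, then every ordering rule has $\mathcal R_{M,n,m}\ge c_d(\log2m)^{(d-1)/2}/(m\sqrt n)$.*

Part (2) is a direct consequence of Roth (1954). It shows that the powers of $m$ and $n$ in part (1) are optimal, and that some logarithmic factor is needed when $d\ge2$.

## 4. Limits of Non-Adapted Orders

Write $\varrho_{\boldsymbol\theta}=I_{[\mathbf 0,\boldsymbol\theta]}\circ\varrho$. Assumption 6 of Yi et al. (2023) requires its total variation to be bounded uniformly in $\boldsymbol\theta$, $M$ and the shift.

**Theorem 4.** *Let $d\ge2$, and let Assumptions 1 and 2 hold. There is $c>0$, depending only on $d$, $f$ and $C_0$, such that the following hold for all sufficiently large $M$.*

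*(1) For every shift and every order, some $\varrho_{\boldsymbol\theta}$ has total variation at least $c\,\kappa(M)^{-(1-1/d)}$.*

*(2) Suppose that the ordering rule does not depend on $m$. It may be random and may use the shift and the weights. Then there is an integer $m\in[M^{1/4},M^{5/4}]$ such that, for all $n$,*
$$\mathcal R_{M,n,m}\ge c\,m^{-1/2-1/(2d)}n^{-1/2}.$$

*(3) Fix a shift, a sample size $m\le c/\kappa(M)$, and a possibly random order that does not depend on the weights. Then, for some $\lambda\in[1/2,1]$, the weights $q_k=\lambda/M+(1-\lambda)I\{k=1\}$ give*
$$E\sup_{\boldsymbol\theta}|\hat F_v(\boldsymbol\theta)-\tilde F(\boldsymbol\theta)|^2\ge c\,m^{-1-1/d}.$$

By part (1), the hypotheses of Theorem 2 of Yi et al. (2023) cannot all hold when $d\ge2$. Part (2) shows that the obstruction is real. For fixed $n$, its lower bound is at least a constant times $M^{1/16}\max\{1/M,1/m\}$. The weights in part (3) describe one narrow mode on a flat background.

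The exponent in part (2) is attained for the uniform target.

**Proposition 1.** *Let $d\ge2$. Any $M$ equally weighted points in $\mathbb R^d$ have a single order such that, for all $m\ge1$ and all $v$,*
$$\sup_{\boldsymbol\theta}|\hat F_v(\boldsymbol\theta)-\tilde F(\boldsymbol\theta)|\le C_dL^{3/2}m^{-1/2-1/(2d)}.$$

## 5. Conclusions and Discussions

In fixed dimension and for targets of bounded variation, GLS can reach the resampling rate $1/(m\sqrt n)$ up to logarithms while keeping the systematic rule. For $d\ge2$ this cannot come from a list that crosses box boundaries a bounded number of times, since no such list exists. It comes from cancellation among many crossings, arranged for the given weights and sample size.

Three questions remain. The logarithmic exponents in Theorem 3 do not match. Proposition 1 covers only equal weights, and we have no upper bound matching Theorem 4(3). Finally, the orders are obtained here by existence arguments. The balancing theorem we use has a polynomial-time counterpart (Bansal et al. 2019), but we claim no running time and no numerical advantage at moderate $m$.

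## Appendix: Proofs

Constants $c$ and $C$ may change from line to line. They are absolute in A.1–A.5. Put $e(x)=\exp(2\pi\mathrm ix)$ and $\psi(x)=x-\lfloor x\rfloor-1/2$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. For $J=[a,b)$, define
$$N_J(v)=\#(J\cap(v+\mathbb Z)),\qquad\Delta_J(v)=N_J(v)-|J|=\psi(v-b)-\psi(v-a).$$
Since $\Delta_J$ depends only on the endpoints modulo one, we may assume $0\le p_k<1$ in Theorem 1. Set $\Lambda=w(\mathcal Y)+\sqrt L$.

### A.1. Tools

**Vector balancing** (Banaszczyk 1998). If $\|z_t\|\le1$ for all $t$ and the convex body $\mathcal K$ has standard Gaussian measure at least $1/2$, then $\sum_t\epsilon_tz_t\in5\mathcal K$ for some signs $\epsilon_t$.

**Trigonometric approximation** (Vaaler 1985). For an integer $K\ge0$, let
$$\phi_K(x)=\frac1{K+1}\sum_{|\ell|\le K}\Big(1-\frac{|\ell|}{K+1}\Big)e(\ell x)=\Big(\frac{\sin\pi(K+1)x}{(K+1)\sin\pi x}\Big)^2.$$
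There is a real trigonometric polynomial $\psi_K$, of degree at most $K$ and mean zero, with $|\hat\psi_K(\ell)|\le1/(2\pi|\ell|)$ and $|\psi-\psi_K|\le\phi_K/2$. Note also that $\phi_K(x)\ge4/\pi^2>1/3$ for $|x|\le1/(2K+2)$.

**Dyadic factorization** (see Matoušek, Nikolov, and Talwar 2020). For $i,j\in\{1,\dots,D\}$,
$$I\{i\le j\}=\langle\mathbf a_i,\mathbf b_j\rangle,\qquad\|\mathbf a_i\|^2,\ \|\mathbf b_j\|^2\le\log_2(4D).\tag{2}$$
Here $\mathbf a_i$ marks the dyadic intervals containing $i$, and $\mathbf b_j$ marks those in the binary decomposition of $\{1,\dots,j\}$.

Call a set $\mathcal W$ of test vectors *small* if it is a union of at most $CM^2$ sets, each lying in the ball of radius $C$ and having width at most $C\sqrt L$. By Gaussian concentration, $w(\mathcal W)\le C\sqrt L$. The next lemma is standard. It combines Banaszczyk's theorem with the halving argument of Lovász, Spencer, and Vesztergombi (1986).

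**Lemma 1.** *Let $\mathcal W$ be small, and let $Z_1,\dots,Z_T$ be finitely valued random vectors of norm at most $R$. There are possible values $z_t$ of $Z_t$ such that*
$$\sup_{\xi\in\mathcal W}\Big|\Big\langle\sum_t(z_t-EZ_t),\xi\Big\rangle\Big|\le CR\sqrt L.$$

*Proof.* The convex set $\{x:\sup_\xi|\langle x,\xi\rangle|\le3w(\mathcal W)\}$ has Gaussian measure at least $2/3$. Intersect it with a large ball and apply Banaszczyk's theorem. It follows that any vectors of norm at most $R$ have a signed sum whose test values are at most $CR\sqrt L$.

For each $t$, take a list of $2^J$ possible values of $Z_t$ whose average is within $R/T$ of $EZ_t$. Pair the entries within each list, and choose signs for all the half-differences together. Keep the entry of each pair indicated by its sign. When the lists shrink from length $2^j$ to $2^{j-1}$, each test value of the sum of their averages changes by at most $C2^{-j}R\sqrt L$. Summing over $j$ proves the lemma. ∎

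### A.2. Forming the blocks

Write $P_A$ for the total length of a set $A$ of items.

**Lemma 2.** *The items can be partitioned into at most $CL^2$ groups with the following structure. Each group has integers $1\le H\le Q\le M$ and $j_*\ge0$ with $2^{j_*}\le Q/H<2^{j_*+2}$, and $H$ distinct cells $[\alpha,\alpha+1/Q)\subseteq[0,1)$ with $Q\alpha\in\mathbb Z$. For each of these cells and each $0\le j\le j_*$, the group has one block of $2^j$ items with lengths in that cell. These blocks partition the group.*

*Moreover, put $K=\lfloor H/64\rfloor$. For every $1\le\ell\le K$, the set $\mathcal G_\ell$ of blocks $A$ of the group with $\|\ell P_A\|_{\mathbb T}\ge1/64$ has at least $H/2$ members.*

*Proof.* Suppose $M'$ items remain, and let $Q=\lceil M'/(1+\ln M')\rceil$. Let $n_1\ge\dots\ge n_Q$ be the numbers of remaining lengths in the $Q$ cells. Since $\sum_{H\le Q}1/H\le1+\ln M'$, some $H$ has $Hn_H\ge M'/(1+\ln M')$, and hence $Hn_H\ge Q$.

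Let $j_*$ be the largest integer with $2^{j_*+1}-1\le Q/H$, and form the blocks from the $H$ fullest cells. This uses more than $Q/4\ge M'/(4L)$ items. Therefore $CL^2$ repetitions exhaust the items.

Fix $1\le\ell\le K$. The set $\{x:\|\ell x\|_{\mathbb T}<2^{-j_*}/32\}$ consists of $\ell$ arcs of the circle. It contains at most $\ell+Q2^{-j_*}/16\le H/2$ multiples of $1/Q$.

For each of the other cells, let $j\le j_*$ be the least nonnegative integer with $2^j\|\ell\alpha\|_{\mathbb T}\ge1/32$. This quantity is at most $1/2$, so $\|2^j\ell\alpha\|_{\mathbb T}\ge1/32$. The corresponding block satisfies $|P_A-2^j\alpha|\le1/H$. Thus $\|\ell P_A\|_{\mathbb T}\ge1/32-\ell/H\ge1/64$. ∎

Each group has at most $HL$ blocks, and $H/64<K+1\le H$. We list the groups one after another and keep every block contiguous.

### A.3. Swaps within a block

Sort the items of a block by length and make them the leaves of a complete binary tree. Each internal node $u$ has a shorter child $u^-$ and a longer child $u^+$. Every length in $u^-$ is at most every length in $u^+$. The sign $\epsilon_u=1$ places $u^-$ first, and $\epsilon_u=-1$ places it second. Independent uniform signs give the nested scrambling of Owen (1995).

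Let $\bar g_u$ be the unweighted mean of the vectors in $u$, and let $h_u=(\bar g_{u^-}-\bar g_{u^+})/2$. Both have norm at most one. Given the start of the block, the interval $I_u=[s_u,s_u+P_u)$ depends only on the signs of the proper ancestors of $u$. Divide it into
$$I'_u=[s_u,s_u+P_{u^-}),\qquad J_u=[s_u+P_{u^-},s_u+P_{u^+}),\qquad I''_u=[s_u+P_{u^+},s_u+P_u).$$
We call $J_u$ the *gap* of $u$. The outer intervals have equal length, so $\chi_u=N_{I'_u}-N_{I''_u}$ satisfies $|\chi_u|\le1$. Checking the two signs gives
$$\bar g_{u^-}\Delta_{I_{u^-}}+\bar g_{u^+}\Delta_{I_{u^+}}=\bar g_u\Delta_{I_u}+\epsilon_uh_u\chi_u-h_u\Delta_{J_u}.$$
Summing over the internal nodes of all blocks $A$ yields
$$\sum_kg_k\Delta_{I_k}=\sum_A\bar g_A\Delta_{I_A}+\sum_u\epsilon_uh_u\chi_u-\sum_uh_u\Delta_{J_u}.\tag{3}$$

For a node $u$ with a given start, let $Y_u(v)$ be the expectation of $\sum_\nu N_{J_\nu}(v)$ under independent uniform signs. The sum is over the internal nodes $\nu$ of the subtree rooted at $u$.

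**Lemma 3.** *Suppose that $u$ has $2^j$ items, with lengths in the cell $[\alpha,\alpha+1/Q)$. Put $i_{r,t}=(2t-1)2^{j-r-1}$. Then*
$$Y_u(v)\le\sum_{r=0}^{j-1}2^{-r}\sum_{t=1}^{2^r}N_{[0,1/H)}(v-s_u-i_{r,t}\alpha)\le L.$$

*Proof.* Fix $r$. The $2^r$ nodes at depth $r$ below $u$ occupy $2^r$ consecutive slots of the list. A node $\nu$ occupies slot $t$ for exactly one choice of the signs of its $r$ ancestors in the subtree. This event has probability $2^{-r}$, and it determines the gap of $\nu$, which we call $J_{\nu,t}$.

Each endpoint of $J_{\nu,t}$ is $s_u$ plus a sum of $i_{r,t}$ lengths from the cell. Since $2^j/Q\le1/H$,
$$J_{\nu,t}\subseteq s_u+i_{r,t}\alpha+[0,1/H).$$
It therefore suffices to show that, for fixed $t$, the intervals $J_{\nu,t}$ are pairwise disjoint.

Let $o$ be the lowest common ancestor of $\nu\ne\nu'$, with $\nu$ in the subtree of $o^-$ and $\nu'$ in that of $o^+$. Both placements put $o$ in the same slot at its own depth, and hence on the same interval $[a,b)$. Choose $\beta$ so that the lengths in $o^-$ are at most $\beta$ and those in $o^+$ are at least $\beta$.

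Suppose that slot $t$ is in the first half of $o$. Let $i$ be the number of list positions from the beginning of $o$ to the middle of the slot. Each endpoint of $J_{\nu,t}$ is $a$ plus $i$ lengths from $o^-$, so it is at most $a+i\beta$. Each endpoint of $J_{\nu',t}$ is $a$ plus $i$ lengths from $o^+$, so it is at least $a+i\beta$. The two half-open intervals are disjoint. If the slot is in the second half of $o$, the same argument applies with positions counted backward from $b$.

The last inequality of the lemma holds because $N_{[0,1/H)}\le1$ and $j\le L$. ∎

### A.4. Ordering the blocks

**Lemma 4.** *The blocks can be ordered within their groups so that, for all $v$ and all $y\in\mathcal Y$,*
$$\Big|\sum_A\langle\bar g_A,y\rangle\Delta_{I_A}(v)\Big|\le C(L^3\Lambda+L^4),\qquad\sum_AY_A(v)\le CL^4.$$

*Proof.* We compute the mean error under a uniformly random order of the blocks, as in randomized systematic sampling (Hartley and Rao 1962). We then find an order that stays close to this mean.

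*Step 1: Smoothing.* For a block $A$ of $2^j$ items, use the parameters of its group and cell to define
$$\zeta_A(v)=\bar g_A\big(\psi_K(v-P_A)-\psi_K(v)\big),$$
$$\omega_A(v)=\phi_K(v)+\phi_K(v-P_A)+3\sum_{r<j}2^{-r}\sum_{t=1}^{2^r}\phi_K\Big(v-i_{r,t}\alpha-\frac1{2H}\Big).$$
Vaaler's inequality, Lemma 3 and $K+1\le H$ give
$$\|\bar g_A\Delta_{I_A}(v)-\zeta_A(v-s_A)\|\le\omega_A(v-s_A),\qquad Y_A(v)\le\omega_A(v-s_A).$$
It is thus enough to achieve
$$\Big|\sum_A\langle\zeta_A(v-s_A),y\rangle\Big|\le C(L^3\Lambda+L^4),\qquad\sum_A\omega_A(v-s_A)\le CL^4.\tag{4}$$
Both polynomials have degree at most $K$, and
$$\hat\zeta_A(0)=0,\qquad\|\hat\zeta_A(\ell)\|\le1/|\ell|,\qquad|\hat\omega_A(\ell)|\le5L/(K+1).\tag{5}$$

*Step 2: Random orders.* Let $S$ be a set of blocks from one group, placed in uniformly random order from a fixed start. Generate the order by independent uniform keys in $[0,1]$. Conditioning on the key of $A$ gives
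$$|Ee(\ell s_A)|=\Big|\int_0^1\prod_{A'\in S\setminus\{A\}}\big(1-x+xe(\ell P_{A'})\big)\,dx\Big|.$$
We have $|1-x+xe(t)|^2=1-4x(1-x)\sin^2\pi t$. So every factor has modulus at most one, and those with $A'\in\mathcal G_{|\ell|}$ have modulus at most $\exp(-cx(1-x))$. If $\Gamma(S)=\min_{1\le\ell\le K}|S\cap\mathcal G_\ell|$ is positive, then
$$|Ee(\ell s_A)|\le C/\Gamma(S),\qquad1\le|\ell|\le K.\tag{6}$$

For a whole group, $\Gamma\ge H/2$ and there are at most $HL$ blocks. By (5) and (6), its expected contribution to either sum in (4) is at most $CL^2$ in absolute value. This includes the constant terms of the $\omega_A$, which are the only terms when $K=0$. Hence, when all groups are ordered at random, both expected sums are bounded by $CL^4$, uniformly in $v$ and $y$.

*Step 3: A Hilbert space.* Equip the real, mean-zero, vector-valued trigonometric polynomials of degree at most $M$ with the norm $\|z\|^2=\sum_\ell|\ell|\,\|\hat z(\ell)\|^2$. Translations preserve this norm. By (5),
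$$z_A=\Big(\frac{\zeta_A}{\sqrt L},\ \frac{\omega_A-\hat\omega_A(0)}L\Big)$$
has norm at most $C$. Evaluation at $v$ is represented by $\beta_v(x)=\sum_{0<|\ell|\le M}e(\ell(x-v))/|\ell|$, whose squared norm is at most $2L$. Let $\mathcal W$ consist of
$$(y,0)\beta_v/\Lambda\quad(y\in\mathcal Y)\qquad\text{and}\qquad(0,1)\beta_v/\sqrt L,$$
where $v$ ranges over the multiples of $1/(7M)$ in $[0,1)$. This set is small.

Let $\Phi(S,s)$ be the expectation of $\sum_{A\in S}z_A(\cdot-s_A)$ when $S$ is placed in random order from $s$. Then
$$\|\Phi(S,s)\|\le C|S|\qquad\text{and, if }\Gamma(S)>0,\qquad\|\Phi(S,s)\|\le C|S|/\Gamma(S).\tag{7}$$
The first binary digits of the keys split $S$ into $S'$ and $S''$ by independent fair coins, so
$$\Phi(S,s)=E\big[\Phi(S',s)+\Phi(S'',s+P_{S'})\big],\tag{8}$$
where $P_{S'}$ is the total length of the blocks in $S'$.

*Step 4: Choosing the splits.* Put $\tau=\sqrt{2L}$. Call a split *even* if
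$$\big||S'\cap\mathcal G|-\tfrac12|S\cap\mathcal G|\big|\le\tau\sqrt{|S\cap\mathcal G|}$$
when $\mathcal G$ is the whole group and when it is any $\mathcal G_\ell$. By Hoeffding's inequality, a split is uneven with probability at most $2Me^{-4L}\le1/(2M)$.

If an even split changes one of these counts from $x$ to $x'$, then $|\sqrt{x'}-\sqrt{x/2}|\le\sqrt2\tau$. After $h$ even splits, a count that began at $x_0$ therefore satisfies
$$\big|\sqrt{x_h}-\sqrt{2^{-h}x_0}\big|\le5\tau.\tag{9}$$

Begin with the whole groups at depth $0$. Split a set at depth $h$ whenever $H2^{-h-1}\ge200\tau^2$, using only even splits. By (9), each child has $|S|/\Gamma(S)\le18L$. Also by (9), a set that is not split has $|S|\le CL^2$.

Proceed one depth at a time, in all groups together. The starts of the current sets are already fixed. For each set to be split, take the random vector in brackets in (8), conditioned on an even split. By (7), its norm is at most $CL$. The conditioning changes its mean by at most $C|S|/M$, and these changes total at most $C$.

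Lemma 1 now selects the splits so that each test value of $\sum_S\Phi(S,s_S)$ changes by at most $CL^{3/2}$. There are at most $L$ depths.

Finally, apply Lemma 1 to the uniformly random orders of all the remaining sets. The corresponding vectors have norm at most $CL^2$. This fixes the order of all blocks, and the total change in each test value is at most $CL^{5/2}$.

Undoing the normalizations, the two sums in (4) differ from their expectations in Step 2 by at most $CL^3\Lambda$ and $CL^4$, respectively, at the grid points. By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $M$ is at most twice its largest modulus on this grid. This proves (4). ∎

### A.5. Proof of Theorem 1

Order the blocks by Lemma 4, which controls the first sum in (3). We choose the signs one depth at a time, in all blocks together.

Suppose the signs at depths below $r$ are fixed, and let $X_r(v)$ be the expectation of $\sum_uN_{J_u}(v)$ when the others are uniform. Lemma 4 gives $X_0\le CL^4$.

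For an internal node $u$ at depth $r$, the interval $I_u$ is now known. Given $\epsilon_u$, the expected gap count in its subtree has the form $Y_u(v)+\epsilon_uc_u(v)$. Both values are nonnegative, so $|c_u|\le Y_u\le L$. With $\mathbf c(v)=(c_u(v))_u$, we obtain
$$X_{r+1}(v)=X_r(v)+\sum_u\epsilon_uc_u(v),\qquad\|\mathbf c(v)\|^2\le LX_r(v).\tag{10}$$
Over all blocks there are at most $M^2$ possible gaps $J_{\nu,t}$. Hence $\mathbf c(v)$ takes at most $2M^2+1$ values.

On $[0,1)$, each $\chi_u$ is a signed sum of at most five functions $v\mapsto I\{x\le v\}$. By (2), $\chi_u(v)=\langle\mathbf a_u,\mathbf b_v\rangle$, where both norms are at most $C\sqrt L$ and $\mathbf b_v$ takes at most $CM$ values.

Let $\mathbf e_u$ denote the coordinate vectors. Apply Lemma 1 to the symmetric random vectors $\pm(h_u\otimes\mathbf a_u/\sqrt L,\ \mathbf e_u)$, with the small test set formed by
$$(y\otimes\mathbf b_v/\Lambda,\ 0)\qquad\text{and}\qquad(0,\ \mathbf c(v)/\|\mathbf c(v)\|)\quad\text{for }\mathbf c(v)\ne0.$$
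In view of (10), the resulting signs at depth $r$ satisfy, for all $v$ and $y$,
$$\Big|\sum_u\epsilon_u\langle h_u,y\rangle\chi_u(v)\Big|\le CL\Lambda,\qquad X_{r+1}(v)\le X_r(v)+CL\sqrt{X_r(v)}.$$

There are at most $L$ depths, so the second sum in (3) contributes at most $CL^2\Lambda$. Moreover, $\sqrt{X_{r+1}}\le\sqrt{X_r}+CL$. Once all signs are fixed, we therefore have $\sum_uN_{J_u}(v)\le CL^4$ for every $v$. Integrating in $v$ gives $\sum_u|J_u|\le CL^4$, so the third sum in (3) contributes at most $CL^4$. The total is at most $C(L^3\Lambda+L^4)$. ∎

### A.6. Proofs of Corollary 1 and Theorems 2 and 3

*Proof of Corollary 1.* Matoušek, Nikolov, and Talwar (2020) prove that there are vectors $g_k$ and $y_A$ of norm at most one, and a number $\gamma\le C\log(2M|\mathcal A|)\operatorname{herdisc}(\mathcal A)$, such that $I\{k\in A\}=\gamma\langle g_k,y_A\rangle$. Apply Theorem 1.

For the converse, put $p_k=1/2$ on a subset attaining the hereditary discrepancy and $p_k=0$ elsewhere. Twice the rounding errors form a coloring of that subset. ∎

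*Proof of Theorem 2.* In each coordinate, take the marginal quantiles at levels $1/m,\dots,1$. These points and the complementary open intervals divide the line into at most $2m+1$ pieces. Each open piece has weight at most $1/m$.

Merge the points in each product of pieces into one item, whose members will be listed consecutively. There are at most $(2m+1)^d$ items. Call a product of initial unions of pieces a *grid orthant*. By tensorizing (2), the incidence of items in grid orthants is an inner product of two vectors, each of norm at most $C_d(\log2m)^{d/2}$. Theorem 1 gives count error at most $C_d(\log2m)^{d+4}$ for all grid orthants and all starts.

Every orthant $(-\infty,\boldsymbol\theta]$ lies between two grid orthants, the smaller possibly empty, whose weights differ by at most $d/m$. The result follows by monotonicity. ∎

*Proof of Theorem 3.* (1) Let $\eta_i$ be the empirical cdf of batch $i$ minus $\tilde F_i$. These functions are independent and have mean zero. They are bounded by $\sigma=\min\{1,C_d(\log2m)^{d+4}/m\}$.

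Let $\bar\mu$ be the average of the $n$ empirical measures and the $n$ weighted measures. Then
$$\frac1n\sum_i\big(\eta_i(\boldsymbol\theta)-\eta_i(\boldsymbol\theta')\big)^2\le4\bar\mu\big([\mathbf 0,\boldsymbol\theta]\,\triangle\,[\mathbf 0,\boldsymbol\theta']\big).$$
The left side is the square of a pseudometric of diameter at most $2\sigma$. Quantile partitions of $\bar\mu$ show that its $\varepsilon$-covering number is at most $(C_d/\varepsilon)^{2d}$. Symmetrization and Dudley's inequality (van der Vaart and Wellner 1996, Sections 2.2 and 2.3) give
$$\Big(E\sup_{\boldsymbol\theta}\Big|\frac1n\sum_i\eta_i(\boldsymbol\theta)\Big|^2\Big)^{1/2}\le\frac{C_d}{\sqrt n}\int_0^{2\sigma}\sqrt{\log(C_d/\varepsilon)}\,d\varepsilon\le C_d\,\sigma\sqrt{\frac{\log2m}n}.$$
Adding (1) proves the claim.

(2) Roth (1954) shows that the empirical cdf of any $m$ points has squared $L^2(\mathcal D)$ distance at least $c_d(\log2m)^{d-1}/m^2$ from the uniform cdf. The mean square of an average of $n$ iid variables is at least $1/n$ times the mean square of one of them. Apply this at each $\boldsymbol\theta$ and integrate. ∎

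### A.7. Proof of Theorem 4

Fix a shift and an order, and extend $\varrho$ periodically. For $1\le j\le d$ and $t\in[0,1]$, let $g_{j,t}(x)=I\{\varrho_j(x)\le t\}$, where $\varrho_j$ is the $j$th coordinate. Each $g_{j,t}$ is one of the functions $\varrho_{\boldsymbol\theta}$. Put
$$\gamma_\ell=\sum_j\int_0^1|\hat g_{j,t}(\ell)|^2dt,\qquad D(s)=\sum_j\int_0^1\|g_{j,t}(\cdot+s)-g_{j,t}\|_2^2\,dt.$$
Then
$$D(s)=\int_0^1\|\varrho(x+s)-\varrho(x)\|_1\,dx=4\sum_\ell\gamma_\ell\sin^2(\pi\ell s).\tag{11}$$
In particular, $D$ is subadditive.

Assumption 1 implies that $f$ is bounded. By (1), every cube of side $2\rho$ therefore has weight at most $C(\rho^d+\kappa(M))$. Let $1\le m_0\le c/\kappa(M)$, $h=1/(10m_0)$ and $\rho=c'h^{1/d}$, with $c$ and $c'$ so small that this weight is at most $h/2$.

For each $x$, at least half of the $s\in[0,h]$ then satisfy $\|\varrho(x+s)-\varrho(x)\|_\infty>\rho$. Hence some $s\in(0,h]$ has
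$$D(s)\ge\int_0^{1/2}\|\varrho(x+s)-\varrho(x)\|_1\,dx\ge c\,m_0^{-1/d}.\tag{12}$$

For $|\ell|\le m_0$ we have $|5\ell s|\le1/2$, so $\sin^2(\pi\ell s)\le(\pi^2/100)\sin^2(5\pi\ell s)$. These frequencies contribute at most $(\pi^2/100)D(5s)\le D(s)/2$ to (11). Consequently,
$$\sum_{|\ell|>m_0}\gamma_\ell\ge D(s)/8\ge c\,m_0^{-1/d}.\tag{13}$$

*Part (1).* If every $g_{j,t}$ has variation at most $B$ on $[0,1)$, then $D(s)\le d(B+1)s$. Use (12) with $m_0=\lfloor c/\kappa(M)\rfloor$. This is a form of the classical lower bound for crossing numbers of spanning paths (Chazelle and Welzl 1989).

*Part (2).* Take $m_0=\lceil M^{1/4}\rceil$ and $m_1=M^{5/4}$. Each $g_{j,t}$ has at most $M$ jumps per period, so $D(s)\le dMs$. Averaging (11) over $s\in[0,1/m_1]$ gives
$$\sum_{|\ell|>m_1}\gamma_\ell\le dM/m_1=o(m_0^{-1/d}).$$
Combine this with (13) and average over the shift and the order, whose joint law does not depend on $m$. We obtain $\sum_{m_0<\ell\le m_1}E\gamma_\ell\ge c\,m_0^{-1/d}$. Since $\sum_{\ell>m_0}\ell^{-1-1/d}\le d\,m_0^{-1/d}$, some $m\in(m_0,m_1]$ has $E\gamma_m\ge c\,m^{-1-1/d}$.

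Given the list, Parseval's identity shows that the systematic average of a function $g$ has variance $\sum_{\ell\ne0}|\hat g(\ell m)|^2$. The batches are iid, so $\mathcal R_{M,n,m}^2\ge E\gamma_m/(dn)$.

*Part (3).* A cyclic rotation of the list does not change the law of the sample, so we may put point $1$ last. Let $\varrho$ be the map for equal weights in this order. By Assumption 2, the bound on the weights of cubes holds for it.

Define $g^*_{j,t}=(g_{j,t}-g_{j,t}(1^-))I_{[0,1)}$ on $\mathbb R$. Each such function takes values in $\{0,1\}$ or in $\{0,-1\}$. Thus the analogue of $D$ on $\mathbb R$ is subadditive and satisfies (12). Put $\gamma^*(\xi)=\sum_j\int_0^1|\hat g^*_{j,t}(\xi)|^2dt$. The proof of (13), with Plancherel's theorem and $m_0=m$, gives
$$\int_{|\xi|>m}\gamma^*(\xi)\,d\xi\ge c\,m^{-1/d}.$$

For the weights indexed by $\lambda$, the resampling map equals $\varrho(x/\lambda)$ on $[0,\lambda)$ and $\mathbf x_1$ on $[\lambda,1)$. The variances of the systematic averages, summed over $j$ and integrated over $t$, therefore equal $\lambda^2\sum_{\ell\ne0}\gamma^*(\ell\lambda m)$. The integral of this expression over $\lambda\in[1/2,1]$ is at least
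$$\frac1{4m}\int_{|\xi|>m}\gamma^*(\xi)\sum_{|\xi|/m\le\ell\le2|\xi|/m}\frac1\ell\;d\xi\ge c\,m^{-1-1/d},$$
because the inner sum is at least $1/2$. Average over the order, and then choose $\lambda$. ∎

### A.8. Proof of Proposition 1

Divide the points into at most $L$ sets whose sizes are powers of two. In each set, build a complete binary tree by median splits, cycling through the coordinates and breaking ties by index. A given orthant separates the points of at most $C_d2^{r(1-1/d)}$ nodes at depth $r$. Indeed, at a split in coordinate $j$, the condition $x_j\le\theta_j$ separates the points of at most one child.

Order the trees by independent uniform signs, and apply (3) with $g_k$ the indicator of the orthant. All gaps are empty, and the root terms total at most $L$. A coefficient $h_u\chi_u(v)$ has modulus at most one. It vanishes unless the orthant separates the points of $u$ and $I_u$ meets $v+\mathbb Z$.

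Nodes at depth $\lceil\log_2m\rceil$ have length at most one, so each contains at most one point of $v+\mathbb Z$. Hence every depth of every tree has at most $C_dm^{1-1/d}$ nonzero coefficients.

Reveal the signs by increasing depth. The signed sum in (3) is then a martingale with predictable coefficients, whose squares always sum to at most $C_dL^2m^{1-1/d}$. It exceeds $x$ in modulus with probability at most
$$2\exp\big\{-x^2/(C_dL^2m^{1-1/d})\big\}.$$

Take a union bound over $m\le M^4$, the at most $(M+1)^d$ distinct orthants, and the $M$ starts $0,1/M,\dots,1-1/M$. These starts suffice because all endpoints are multiples of $1/M$. Some choice of signs then has count error at most $C_dL^{3/2}m^{1/2-1/(2d)}$ in all these cases. For $m>M^4$, the count error in any order is at most $M\le m^{1/2-1/(2d)}$. Dividing by $m$ completes the proof. ∎
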